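# String stability of funnel controlled vehicle platoons without decreasing masses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The string stability theorem for the decentralized funnel controller of Berger and Besselink rests on a mass condition that only platoons of bounded length can meet. We prove length-independent bounds on velocities, inputs and funnel gains for arbitrary masses between two positive constants. We require that the leader has bounded velocity and acceleration, that the initial gaps fit the narrowest funnel, that the funnel shrinks slowly enough after an initial phase, and that the spacing gain is large. For the original controller, the result holds under constant slopes and drag coefficients and disturbances that settle at rate $1/t$. With one added relay term, it holds for varying slopes, varying drag and arbitrary disturbances within known bounds. Counterexamples show that neither the relay nor the conditions on gaps and funnel can be omitted. For the original controller with constant slopes and drag coefficients, we also prove velocity synchronization when the leader velocity, funnel and disturbances converge.

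**Index Terms.** Vehicle platoons, string stability, funnel control, decentralized control, safety, synchronization.

## I. Introduction

A platoon controller must keep vehicles close together without collisions, and its guarantees should not deteriorate as more vehicles join. The second requirement is known as string stability [2]. It is hard to meet when each vehicle observes only its predecessor. Linear controllers with constant spacing fail [3], and so do homogeneous nonlinear discrete-time controllers that use only relative measurements [4]. A time headway helps, although some stronger notions remain out of reach for bounded linear controllers [5].

Funnel control [6] enforces constraints without knowledge of the system parameters. It was applied to vehicle following in [7]; see [8] for a related design. Berger and Besselink [1] combined a funnel term with a time headway. Their main result [1, Thm. 3.4] states that, for a large spacing gain, all distances stay in a prescribed corridor, and velocities, inputs and funnel gains are bounded independently of the length $N$. It assumes [1, Ass. 3.3] that the masses satisfy
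$$
|m_i-m_{i-1}|\le p\,m_i,\qquad m_i\le q\,m_{i-1},\qquad (1+p)q<1 \tag{1}
$$
from some index $N_0$ on. The authors ask whether this can be relaxed, for instance by giving all vehicles common information. They also ask whether the synchronization seen in their simulations can be proved.

Condition (1) implies $m_{i-1}\le(1+p)m_i\le(1+p)q\,m_{i-1}<m_{i-1}$, so no pair of positive masses satisfies it. The theorem therefore covers only lengths below $N_0$, with constants that may depend on $N_0$.

The closest later work is by Trakas, Bechlioulis and Berger [9], who treat input constraints with a different controller. They give up the prescribed upper bound on the distances. Their uniform speed bound comes from a speed limit built into the spacing policy, and their link-wise estimate has an offset that accumulates along the platoon. The nonlinear controllers in [10], [11] achieve safety and $L^p$ string stability for models in which the acceleration is commanded directly. To our knowledge, a prescribed two-sided corridor together with length-independent velocity and input bounds has not been established for the uncertain model of [1].

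We obtain such bounds without (1) and without communication, under a compatibility condition on the funnel and the initial gaps. If slopes and drag coefficients are constant and the disturbances settle at rate $1/t$, the controller of [1] needs no change. One sufficiently large gain then serves all leaders with bounded velocity and acceleration. For the full class of forces in [1], we add a relay term that uses their bounds. We show that without this term, arbitrarily small disturbances can produce arbitrarily large velocities in long platoons. We also answer the synchronization question for constant slopes and drag coefficients. Input constraints are not treated.

Several tools are borrowed. The relay is the standard device of sliding mode control [12]. Invariant regions in the distance–velocity plane appear in [10], [11]. Our force estimate is modelled on entropy inequalities for difference schemes [13]. The nested perturbations in Section IV are of the kind used in convex integration [14].

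### A. Nomenclature

We write $\|\cdot\|_\infty$ for the essential supremum norm on $[0,\infty)$. The set $\Psi$ consists of all bounded Lipschitz functions $\psi:[0,\infty)\to\mathbb R$ with $\psi_*:=\inf\psi>0$, and $\psi^*:=\|\psi\|_\infty$. The set-valued sign is $\operatorname{Sgn}z=\{z/|z|\}$ for $z\ne0$ and $\operatorname{Sgn}0=[-1,1]$. Relations involving time derivatives hold almost everywhere.

### B. Vehicle dynamics

As in [1], the followers $i=1,\dots,N$ obey
$$
\dot x_i=v_i,\qquad m_i\dot v_i=u_i-f_i(t,x_i,v_i)+d_i(t), \tag{2}
$$
with input $u_i$, disturbance $d_i$ and
$$
f_i(t,x,v)=F_{i,g}(x)+\rho_i(t,x)\,v|v|+F_{i,r}(v).
$$
Here $F_{i,g}$ is the slope force and $\rho_i$ is the lumped drag coefficient. The rolling friction is $F_{i,r}(v)=c_{i,r}\operatorname{erf}(\alpha v)$ with $c_{i,r}\ge0$ and a fixed $\alpha>0$. The leader has position $x_0\in C^2([0,\infty))$ and velocity $v_0=\dot x_0$.

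### C. Control objective

Given $0<d_{\min}<d_{\max}$, we require $d_{\min}<x_{i-1}-x_i<d_{\max}$ at all times. Vehicle $i$ may use only $x_{i-1}-x_i$, $v_i$ and $v_{i-1}$. We also seek practical velocity string stability in the sense of [1]:
$$
\|v_i\|_\infty\le C_1+C_2\|v_0\|_\infty , \tag{3}
$$
with $C_1,C_2$ independent of $i$ and $N$. The inputs should be bounded independently of $i$ and $N$ as well.

### D. Organization of the present paper

Section II describes the controller. Section III contains the main theorem and the results that hold for arbitrary gains. Section IV examines two scenarios in which uniform bounds fail, and Section V concludes.

## II. Decentralized control design

Let $M=d_{\max}-d_{\min}$. The signals used in [1] are
$$
\xi_i=x_i-x_{i-1}+d_{\min},\qquad e_i=\xi_i+\lambda v_i,\qquad w_i=v_i-v_{i-1}-\frac1{\xi_i}-\frac1{M+\xi_i},
$$
and the funnel condition is $|w_i|<\psi$. We centre the gap and normalize the funnel by setting
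$$
s_i=-\xi_i-\tfrac M2,\qquad r_i=v_{i-1}-v_i,\qquad y_i=-w_i/\psi .
$$
The constraints become $|s_i|<M/2$ and $|y_i|<1$. Define the odd increasing functions
$$
b(s)=\frac1{M/2-s}-\frac1{M/2+s},\qquad \varphi(y)=\frac{y}{1-|y|},\qquad \chi(q)=\frac q{1+|q|}.
$$
Then $\chi=\varphi^{-1}$ and $b'\ge8/M^2$, and $b'$ increases on $[0,M/2)$. Moreover,
$$
\dot s_i=r_i=\psi y_i-b(s_i). \tag{4}
$$

We study the feedback
$$
\boxed{\begin{aligned}
u_i&\in k_1r_i-k_2e_i+\varphi(y_i)+k_0(v_i)\operatorname{Sgn}\sigma_i,\\
\sigma_i&=b(s_i)-(\psi+\theta)\,\chi(k_2e_i).
\end{aligned}} \tag{5}
$$
Its parameters are $k_1,k_2,\lambda>0$, a funnel $\psi\in\Psi$, and continuous nonnegative functions $k_0(v)$ and $\theta(t)$. Throughout, $c:=\lambda k_2$.

Since $\varphi(y_i)=-w_i/(\psi-|w_i|)$, the choice $k_0=0$ gives exactly the controller of [1]. The curve $\sigma_i=0$ consists of the gaps and velocities at which that controller, with the wider funnel $\psi+\theta$ and with $r_i=0$, would apply no force.

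## III. Main result

All constants in the following assumptions are independent of $i$ and $N$.

**Assumption 3.1.** The functions $F_{i,g}$ and $\rho_i$ are continuous and $d_i$ is measurable. For all $t,x,v$,
$$
0<\underline m\le m_i\le\bar m,\qquad 0\le\rho_i(t,x)\le\bar\rho,\qquad |F_{i,g}(x)+F_{i,r}(v)-d_i(t)|\le\bar d .
$$

**Assumption 3.2.** The functions $v_0$ and $\dot v_0$ are bounded, and for some $\delta>0$,
$$
|s_i(0)|\le M/2-\delta,\qquad |w_i(0)|\le\psi(0)-\delta,\qquad |v_i(0)|\le M/\lambda .
$$

Apart from the lower bound $\underline m$, these are the first two assumptions of [1]. In place of (1) we impose a condition on the funnel and the initial gaps.

**Assumption 3.3.** There are $0\le s^0<s^1<M/2$ and $\gamma>0$ with the following properties. First, $|s_i(0)|\le s^0$ and $b(s^1)<\psi_*$. Second, put
$$
\eta=s^1-s^0,\qquad T=\max\Big\{\frac{\gamma M^2}8,\ \frac4{b'(s^1)}\Big\},\qquad \kappa(t)=\frac\gamma{T+t},
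$$
and define $t_0$ by $\int_0^{t_0}\psi=\eta$. Then
$$
\dot\psi(t)\ge-\tfrac14\,\eta\,b'(s^1)\,\kappa(t)\qquad\text{for } t\ge t_0. \tag{6}
$$

Every nondecreasing funnel satisfies (6) for every $\gamma$. The assumption also covers the funnel and the initial gaps simulated in [1], where $M=13$, $s_i(0)=2.5$ and $\psi(t)=1+e^{-2t}$. Indeed, take $s^0=2.5$, $s^1=5.5$ and $\gamma=1/8$. Then $b(s^1)=11/12$, $b'(s^1)>1$, $T<4$ and $t_0>2.5$, and $2e^{-2t}\le 3/(32(4+t))$ for $t\ge2.5$.

A *solution* is a locally absolutely continuous function $(x,v):[0,\omega)\to\mathbb R^{2N}$ with $|s_i|<M/2$ and $|y_i|<1$ that satisfies (2) for measurable inputs obeying (5). It is *maximal* if it cannot be extended to the right.

**Theorem 3.4.** Let Assumptions 3.1–3.3 hold, let $k_1,\lambda>0$, and choose $\theta=\eta\kappa/2$. Put
$$
V=\max\Big\{\frac{2M}\lambda,\ \|v_0\|_\infty,\ \sqrt{\frac{\|\dot v_0\|_\infty}{\lambda k_2}}\Big\}.
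$$
Consider either of the following cases.

- **(A)** $k_0=0$. Each $F_{i,g}$ and each $\rho_i$ is constant, and $|d_i(t)-d_i^\infty|\le D\kappa(t)$ for constants $d_i^\infty$ and a common $D\ge0$. Put $\Gamma=1$.
- **(B)** $k_0(v)=\bar d+\bar\rho v^2$, with no further condition on the forces. Put $D=0$ and $\Gamma=1+\bar\rho V^2$.

There is $k^*>0$ that depends only on $M,\lambda,k_1,\psi,\alpha,D,\underline m,\bar m,\bar\rho,\bar d,\delta,s^0,s^1$ and an upper bound for $\gamma$, with the following property. If $k_2\ge k^*\Gamma^2$, then for every $N$ the closed loop (2), (5) has a solution, and every solution extends to a maximal one. Every maximal solution satisfies, for $i=1,\dots,N$:

(i) $\omega=\infty$;

(ii) $v_i$, $\dot v_i$ and $u_i$ are bounded independently of $i$ and $N$;

(iii) $-M+\varepsilon_1\le\xi_i\le-\varepsilon_1$ and $|w_i|\le\psi-\varepsilon_2$, where
$$
\varepsilon_1=\frac M2-b^{-1}(\psi^*),\qquad \varepsilon_2=\frac{\psi_*}{1+(\lambda k_2V/4)^2};
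$$

(iv) $\|v_i\|_\infty\le(1+2\gamma)V$.

Since $V$ does not increase with $k_2$, the gain condition holds for all large $k_2$. Before proving the theorem, we record what is true for arbitrary gains.

**Proposition 3.5.** Let Assumptions 3.1 and 3.2 hold, and let the parameters of (5) be arbitrary.

(a) Solutions exist and extend to maximal ones, and every maximal solution is global. It satisfies $|b(s_i)|\le\max\{\psi^*,|b(s_i(0))|\}$. The functions $v_i,\dot v_i,u_i$ are bounded, and $|w_i|\le\psi-\varepsilon_2$ for some $\varepsilon_2>0$. These bounds and $\varepsilon_2$ may depend on $N$.

(b) Let $k_0=0$. For any $\varepsilon_2$ as in (a),
$$
\|v_i\|_\infty\le\frac M\lambda+\frac1c\Big(\frac{\psi^*}{\varepsilon_2}+\bar d\Big)+\Big(\frac{k_1}{k_1+c}\Big)^i\|v_0\|_\infty . \tag{7}
$$
If $\psi$ is nondecreasing and $|b(s_j(0))|\le\psi(0)$ for all $j$, then also
$$
\|v_i\|_\infty\le\max\Big\{\|v_0\|_\infty,\ \frac M\lambda+\frac{\bar d}c\Big\}+\sqrt{\frac{2\psi^*i}c}. \tag{8}
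$$

(c) Let $k_0=0$ and let each $F_{i,g}$ and $\rho_i$ be constant. Suppose that $v_0\to v_\infty$, $\psi\to\psi_\infty$ and $d_i\to d_i^\infty$ as $t\to\infty$. Then $v_i\to v_\infty$, and $s_i$ converges to the unique solution $s$ of
$$
k_2(s+M/2)+\varphi\big(b(s)/\psi_\infty\big)=cv_\infty+f_i(v_\infty)-d_i^\infty . \tag{9}
$$

Part (a) and estimate (7) give the conclusions of [1, Thm. 3.4] for each finite platoon, with no restriction on $k_2$.

*Proof.* (a) The closed loop is a differential inclusion with a locally bounded right-hand side that has nonempty compact convex values, is measurable in $t$, and is upper semicontinuous in the state. Such an inclusion has local solutions [15, §5]. Each extends to a maximal solution, whose graph lies in no compact subset of the domain.

By (4), $|s_i|$ decreases whenever $|b(s_i)|>\psi^*$. This gives the bound on $b(s_i)$. Hence $b'(s_i)$, $r_i$ and $v_i=v_0-\sum_{j\le i}r_j$ are bounded on $[0,\omega)$.

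Suppose that $\dot v_{i-1}$ is bounded. Differentiating (4) gives $\psi\dot y_i=-\varphi(y_i)/m_i+h_i$ with $h_i$ bounded. Thus $|\varphi(y_i)|\le\max\{|\varphi(y_i(0))|,\ m_i\operatorname{ess\,sup}|h_i|\}$, and $u_i$ and $\dot v_i$ are bounded. By induction this holds for all $i$. If $\omega$ were finite, the graph would lie in a compact subset of the domain. Hence $\omega=\infty$.

(b) Estimate (7) follows as in [1]. Let $X$ be the sum of its first two terms. Since $|\varphi(y_i)|\le\psi^*/\varepsilon_2$, the function $|v_i|$ decreases whenever it exceeds $(cX+k_1\|v_{i-1}\|_\infty)/(k_1+c)$. Also $|v_i(0)|\le X$. Induction gives (7).

For (8), apply the bound on $b(s_i)$ on each interval $[0,t]$ to get $|b(s_i(t))|\le\psi(t)$. Let $U_i$ be the right-hand side of (8), so that $(U_i-U_0)(U_i-U_{i-1})\ge\psi^*/c$. Suppose that $|v_{i-1}|\le U_{i-1}$. Whenever $v_i>U_i$, we have $r_i<0$ and $\psi(1-y_i)>U_i-U_{i-1}$. Hence
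$$
\varphi(y_i)\le\frac{\psi^*}{U_i-U_{i-1}}\le c(U_i-U_0),\qquad m_i\dot v_i\le k_2M+\bar d-cU_0\le0 .
$$
So $v_i\le U_i$. The lower bound follows in the same way.

(c) Suppose inductively that $v_{i-1}\to v_\infty$, and let $t_n\to\infty$. By (a), a subsequence of $(s_i,v_i)(t_n+\cdot)$ converges locally uniformly on $\mathbb R$ to a bounded solution of
$$
\dot s=r:=v_\infty-v,\qquad m_i\dot v=\Pi(s,r)-R(v),
$$
where
$$
\Pi(s,r)=k_1r+k_2(s+M/2)+\varphi\Big(\frac{r+b(s)}{\psi_\infty}\Big),\qquad R(v)=cv+f_i(v)-d_i^\infty .
$$
This solution satisfies $|r+b(s)|\le\bar y\psi_\infty$ for some $\bar y<1$. It follows that $|b(s)|\le\bar y\psi_\infty$, since otherwise $|s|$ would grow without bound in backward time. Thus
$$
W=\tfrac12m_ir^2+\int_0^s\big(\Pi(z,0)-R(v_\infty)\big)\,dz
$$
is defined on the compact closure of the orbit. Since $\Pi$ increases in $r$ and $R'\ge c$,
$$
\dot W=-r\big(\Pi(s,r)-\Pi(s,0)\big)-r\big(R(v_\infty)-R(v)\big)\le-cr^2 .
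$$
The only orbit contained in $\{r=0\}$ is the equilibrium given by (9). By LaSalle's principle, both the forward and the backward limit set equal this point. Hence $W$ is constant and the orbit is the equilibrium. As $(t_n)$ was arbitrary, (c) follows. ∎

*Proof of Theorem 3.4.* We show that a quadratic bound on the funnel forces implies the velocity bound (Step 2). The velocity bound in turn implies a smaller bound on the funnel forces (Step 3). A continuity argument then yields both (Step 4).

We write $C$ for positive constants that depend only on the quantities listed for $k^*$. They may change from line to line. "For large $c$" means for $c\ge C$. Note that $1\le CV$ and $\kappa\le8/M^2\le b'$.

**Step 1: A common form for both cases.** Existence and (i) follow from Proposition 3.5(a). Write $\varphi_i=\varphi(y_i)$. The closed loop has the form
$$
m_i\dot v_i=k_1r_i+k_2s_i+\varphi_i-R_i(v_i)+n_i . \tag{10}
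$$
In case (A), take $R_i(v)=cv-k_2M/2+f_i(v)-d_i^\infty$ and $n_i=d_i-d_i^\infty$. In case (B), take $R_i(v)=cv-k_2M/2$, and let $n_i$ be the relay force plus $d_i-f_i$. Assumption 3.1 implies $c_{i,r}\le\bar d$. So in both cases
$$
R_i(v)=cv+\hat\rho_iv|v|+G_i(v),\quad 0\le\hat\rho_i\le\bar\rho,\quad |G_i|\le\tfrac12k_2M+\bar d,\quad 0\le G_i'\le C. \tag{11}
$$

Define
$$
\Sigma_i(t,s,v)=b(s)-(\psi+\theta)\,\chi\big(R_i(v)-k_2s\big).
$$
This function is strictly increasing in $s$ and strictly decreasing in $v$. In case (B), $\Sigma_i(t,s_i,v_i)=\sigma_i$ and $|d_i-f_i|\le k_0(v_i)$. Hence in both cases
$$
\Sigma_i(t,s_i,v_i)<0\ \Rightarrow\ n_i\le D\kappa,\qquad \Sigma_i(t,s_i,v_i)>0\ \Rightarrow\ n_i\ge-D\kappa . \tag{12}
$$

Properties (4) and (10)–(12), and the bounds on the leader and initial data, are preserved when $x_i,v_i,s_i,r_i,y_i,n_i$ change sign and $R_i(v)$ is replaced by $-R_i(-v)$. We call this *reflection*. It turns upper bounds into lower bounds.

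Proposition 3.5(a) gives $|b(s_i)|\le\psi^*$, and so $|r_i|\le2\psi^*$. Let $B\le C$ be the maximum of $b'$ on $\{|b|\le\psi^*+\theta(0)\}$. By (4), $|s_i(t)|\le s^0+\int_0^t\psi$. Together with (6), this gives
$$
s_i(t)>s^1\ \Rightarrow\ t>t_0,\qquad\text{and}\qquad \dot\psi\ge-\tfrac12b'(s^1)\,\theta\quad\text{for }t\ge t_0. \tag{13}
$$

Put $Q=(cV/4)^2$, $\mu=c+V$ and $\Lambda=\mu V$. In Steps 2 and 3 we work on an interval $I=[0,t^*]$ on which
$$
|\varphi_i|\le Q,\qquad i=1,\dots,N. \tag{14}
$$

**Step 2: Velocity bounds.** For $i\ge0$, let $\tilde x_i=x_i-x_i(0)$ and $\hat v_i=v_i+\kappa\tilde x_i$. Then
$$
\hat r_i:=\hat v_{i-1}-\hat v_i=r_i+\kappa\big(s_i-s_i(0)\big)\ge r_i+\kappa(s_i-s^0). \tag{15}
$$
We claim that, for large $c$, the bounds
$$
|\hat v_i|\le(1+\gamma)V, \tag{16}
$$
$$
|\tilde x_i|\le V(T+t),\qquad |v_i|\le(1+2\gamma)V \tag{17}
$$
hold on $I$ for $i\ge0$. We also claim that, for $i\ge1$ and some $C_0\le C$,
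$$
|b(s_i)|\le\psi+\theta-g,\qquad g:=\frac1{C_0\Lambda}. \tag{18}
$$

The leader satisfies (16) and (17). Fix $i\ge1$, assume (16) for $i-1$, and drop the index $i$. Steps 2a–2c concern time intervals in $I$ on which (17) holds for vehicle $i$.

*Step 2a: A reference gap.* Set $L=(1+\gamma)V-\kappa\tilde x$ and $p=v-L$, so that $p=\hat v-(1+\gamma)V$. By (15) and (17),
$$
V\le L\le(1+2\gamma)V,\quad |p|\le CV,\quad |\dot L|\le C\kappa V,\quad r\le-p-\kappa(s-s^0). \tag{19}
$$
Let $S(t)$ be the unique zero of $\Sigma(t,\cdot,L(t))$. It is locally Lipschitz by the implicit function theorem. Put
$$
q=R(L)-k_2S,\qquad J=\frac{(1+q)^2}\psi,\qquad \hat J=k_1+J,\qquad \tau=\frac m{\hat J}.
$$
Then $b(S)=(\psi+\theta)\chi(q)$. Since $k_2M\le cV/2$, (11) gives for large $c$
$$
\tfrac14cV+\hat\rho V^2\le q\le C\Lambda,\qquad VR'(L)\le Cq. \tag{20}
$$
In particular, $\tau|p|\le C/c^2$ and $b(S)\ge\psi_*\chi(cV/4)$. As $\psi_*>b(s^1)$, for large $c$ we have
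$$
S-\tau|p|>s^1. \tag{21}
$$

Differentiating the equation for $S$ yields
$$
\dot S=\frac{(\dot\psi+\dot\theta)\chi(q)+(\psi+\theta)(1+q)^{-2}R'(L)\dot L}{b'(S)+k_2(\psi+\theta)(1+q)^{-2}} .
$$
The denominator is at least $b'(s^1)$. By (19) and (20), the second term of the numerator has modulus at most $C\theta/c$. Also $\dot\theta\ge-\theta/T\ge-\frac14b'(s^1)\theta$. With (13), we obtain for large $c$
$$
|\dot S|\le C,\qquad \dot S\ge-\tfrac45\theta\quad\text{for }t\ge t_0. \tag{22}
$$
Consequently $|\dot q|\le Cq$, $|\dot J|\le CJ$ and $|\dot\tau|\le C/\hat J$.

*Step 2b: If $p>0$ and $s\le S$, then $\dot p\le0$.* Here $\Sigma(t,s,v)<0$, so $n\le D\kappa$. The function $s\mapsto b(s)-\kappa s$ is nondecreasing. By (19), (21) and $\kappa\eta=2\theta$,
$$
\psi y\le b(s)-\kappa(s-s^0)\le b(S)-2\theta\le\psi\chi(q)-\theta .
$$
Let $h=(k_1M+D)\kappa+\bar m|\dot L|\le C\kappa V$. For large $c$ we have $h\le q/2$ and
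$$
\chi(q)-\chi(q-h)\le 4h/q^2\le\theta/\psi .
$$
Hence $\varphi(y)\le q-h$. Since $r\le\kappa M$, equation (10) gives
$$
m\dot p\le k_1\kappa M+k_2S+q-h-R(L)+D\kappa+\bar m|\dot L|=0 .
$$

*Step 2c: Let $\zeta=s-S-\tau p$. If $\zeta>0$ and $s\le S$, then $\dot\zeta\le0$.* Here $p<0$ and $0\le S-s<\tau|p|$. By (21) and (13), $t>t_0$.

We first determine the sign of $\Sigma$. Let $h=2\bar mB|p|$. For large $c$ we have $h\le q$ and
$$
R(v)-k_2s\le q-(c-k_2\tau)|p|\le q-h .
$$
Since $\chi(q)-\chi(q-h)\ge h/(1+q)^2$, it follows that
$$
\Sigma(t,s,v)\ge-B\tau|p|+h/J>0 .
$$
Thus $n\ge-D\kappa$.

Next, we have the tangent inequality
$$
\varphi(y)\ge q+(1+q)^2\big(y-\chi(q)\big). \tag{23}
$$
For $y\ge0$ it follows from convexity. For $y<0$ the right-hand side is at most $-q^2\le-Q$, so it follows from (14). This is the only use of (14).

The right-hand side of (23) equals $q+J\big(r+b(s)-b(S)+\theta\chi(q)\big)$. Insert this into (10), and use $R(L)-R(v)\ge c|p|$ and $(k_2+JB)\tau\le C$. The result is
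$$
m\dot v\ge\hat Jr+J\chi(q)\theta+(c-C)|p|-D\kappa .
$$
With (19), (22) and the bound on $\dot\tau$,
$$
\dot\zeta=r-\dot S-\tau\dot v+\tau\dot L-\dot\tau p
\le\Big(\frac45-\frac{J\chi(q)}{\hat J}+\frac{CV}{\hat J}\Big)\theta-\frac{c-C}{\hat J}\,|p| .
$$
By (20), $J\chi(q)/\hat J\ge1-C/c$ and $V/\hat J\le C/c^2$. So $\dot\zeta\le0$ for large $c$.

*Step 2d: Invariance.* Let $p^-$ and $\zeta^-$ be the corresponding functions for the reflected system. At $t=0$, (17) holds and $p,\zeta,p^-,\zeta^-$ are negative, by $|v(0)|\le M/\lambda$, $|s(0)|\le s^0$ and (21). Let $t_1$ be the largest time in $I$ such that all four are nonpositive on $[0,t_1]$.

Then (16) holds on $[0,t_1]$. Integrating
$$
\tfrac d{dt}\big((T+t)^\gamma\tilde x\big)=(T+t)^\gamma\hat v
$$
shows that both inequalities in (17) are strict there. Suppose that $t_1<t^*$. Then (17) holds slightly beyond $t_1$.

We claim that $s\le S$ slightly beyond $t_1$ as well. At $t_1$ we have $s\le S+\tau p\le S$, so only the case $s=S$, $p=0$ needs attention. In this case $t_1>t_0$, and (19) gives $r(t_1)\le-2\theta(t_1)$. By (22) and continuity of $r$, the function $s-S$ decreases near $t_1$. This proves the claim.

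On a right neighbourhood of $t_1$, Steps 2b and 2c now give $\dot p\le0$ wherever $p>0$, and $\dot\zeta\le0$ wherever $\zeta>0$. So $p$ and $\zeta$ stay nonpositive there. The same holds after reflection, which contradicts the choice of $t_1$.

Hence $t_1=t^*$, and (16) and (17) hold on $I$. Finally, $s\le S$ gives $b(s)\le\psi+\theta-\psi_*/(1+q)$. With (20) and reflection, this is (18). No constant depends on $i$, so the induction is complete.

**Step 3: Force bounds.** Define $Z_i=\dot v_i+\mu\hat v_i$ for $i\ge0$. Differentiating (4) gives
$$
\psi\dot y_i=Z_{i-1}-Z_i-\Delta_i,\qquad \Delta_i:=\mu\hat r_i-b'(s_i)r_i+\dot\psi y_i , \tag{24}
$$
and $|\Delta_i|\le C\mu$.

*Step 3a: $\Delta_i$ is positive near the upper funnel boundary.* Suppose that $\varphi_i\ge2\psi^*/g$. Then $y_i>0$ and $\psi y_i\ge\psi-g/2$. By (15),
$$
\hat r_i\ge\psi-g/2-\big(b(s_i)-\kappa(s_i-s^0)\big).
$$
If $s_i\le s^1$, then for large $c$ we get $\hat r_i\ge\frac12(\psi_*-b(s^1))$, and hence $\Delta_i\ge1$.

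If $s_i>s^1$, then (18) gives $\hat r_i\ge g/2+\theta$, and (15) gives $r_i\le\hat r_i$. By (13), for $\mu\ge2B$,
$$
\Delta_i\ge(\mu-B)(g/2+\theta)-B\theta\ge\mu g/4 .
$$

Put $\varepsilon=\frac14\min\{1,\mu g/4\}$. Since $\mu g=1/(C_0V)$, we have shown that
$$
\frac1{CV}\le\varepsilon\le1,\qquad\text{and}\qquad \Delta_i\ge4\varepsilon\quad\text{whenever }\varphi_i\ge2\psi^*C_0\Lambda. \tag{25}
$$

*Step 3b: An inequality that telescopes.* By (10), $Z_i=z_i+\nu_i$ for $i\ge1$, where
$$
z_i=\frac{\varphi_i}{m_i}+\ell_i,\qquad \ell_i=\frac{k_2s_i-R_i(v_i)}{m_i}+\mu\hat v_i,\qquad \nu_i=\frac{k_1r_i+n_i}{m_i}.
$$
The term $\nu_i$ is only measurable and will not be differentiated. By Step 2, $|\nu_i|\le\bar\nu$ for a common $\bar\nu\in[1,C\Gamma]$. Also $R_i'(v_i)\le C\mu$ and $|\dot v_i|\le C(|\varphi_i|+\Lambda)$. Therefore
$$
|\ell_i|\le C\Lambda,\qquad |\dot\ell_i|\le C\mu\big(|\varphi_i|+\Lambda\big). \tag{26}
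$$

Set
$$
\beta=\varepsilon/\bar\nu^2,\qquad a=e^{-\beta\varepsilon},\qquad P=\Lambda+\beta^{-2}+\|\dot v_0\|_\infty .
$$
Then $\beta\le\varepsilon\le1$ and $\beta P\ge\sqrt P\ge1$. Thus constants and fixed powers of $P$ can be absorbed into factors $e^{C\beta P}$. Define
$$
E_i=e^{\beta Z_i},\qquad \Phi_i=e^{\beta z_i},\qquad H_i=\beta\psi\int_{-1}^{y_i}e^{\beta(\varphi(y)/m_i+\ell_i)}\,dy .
$$

Since $|\beta\nu_i|\le1$, we have $e^{\beta\nu_i}\le1+\beta\nu_i+\beta^2\nu_i^2\le1+\beta\nu_i+\beta\varepsilon$. Applying $x\le e^x-1$ to $x=\beta(Z_{i-1}-z_i-\varepsilon)$ gives
$$
\begin{aligned}
\beta\Phi_i(Z_{i-1}-Z_i)&\le aE_{i-1}-\Phi_i(1+\beta\nu_i-\beta\varepsilon)\\
&\le aE_{i-1}-E_i+2\beta\varepsilon\Phi_i .
\end{aligned}
$$
Now $\dot H_i=\beta\Phi_i\psi\dot y_i+(\beta\dot\ell_i+\dot\psi/\psi)H_i$. By (24),
$$
\dot H_i+H_i\le aE_{i-1}-E_i+\Theta_i,\qquad \Theta_i:=\beta(2\varepsilon-\Delta_i)\Phi_i+\big(\beta|\dot\ell_i|+C\big)H_i . \tag{27}
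$$

*Step 3c: We show that $\Theta_i\le e^{C\beta P}$.* First let $\varphi_i\ge P$. Substitute $y=\chi(u)$ in $H_i$ and split the integral at $u=\varphi_i/2$. This gives
$$
H_i\le\beta\psi\Phi_i\Big(\frac{4\bar m}{\beta\varphi_i^2}+2e^{-\beta\varphi_i/(2\bar m)}\Big)\le\frac{C\Phi_i}{\varphi_i^2},
$$
where the last step uses $\beta\varphi_i\ge\sqrt{\varphi_i}$.

Let $C_*\ge\max\{1,2\psi^*C_0\}$ and suppose that $\varphi_i\ge C_*P$. Then
$$
\frac\mu{\varphi_i}\le\frac1{C_*V}\le\frac{C\varepsilon}{C_*},\qquad \frac1{\varphi_i^2}\le\frac{\beta^2}{C_*}\le\frac{\beta\varepsilon}{C_*}.
$$
By (25) and (26), $\Theta_i\le(-2+C/C_*)\beta\varepsilon\Phi_i$. We fix $C_*$ so large that this is nonpositive.

If instead $\varphi_i<C_*P$, we use $H_i\le2\psi^*\Phi_i$, $\mu\le CP$ and (26) to get
$$
\Theta_i\le CP\big(|\varphi_i|+P\big)e^{\beta\varphi_i/m_i}e^{C\beta P}\le e^{C\beta P}.
$$
For negative $\varphi_i$, the last step uses $|\varphi_i|e^{\beta\varphi_i/m_i}\le\bar m/\beta\le CP$.

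*Step 3d: Summation along the platoon.* Let $W_i=\sum_{j=1}^ia^{i-j}H_j$. The terms $E_j$ in (27) telescope. Moreover, $Z_0\le CP$ and $(1-a)^{-1}\le2/(\beta\varepsilon)\le2P$. Hence
$$
\dot W_i+W_i\le a^iE_0-E_i+\frac{e^{C\beta P}}{1-a}\le e^{C\beta P}.
$$
Assumption 3.2 gives $|\varphi_j(0)|\le\psi^*/\delta$, so $W_i(0)\le e^{C\beta P}$. It follows that $H_i\le W_i\le e^{C\beta P}$ on $I$.

Suppose that $\varphi_i=2XP$ with $X\ge1$ at some time. Since $\chi(2u)-\chi(u)\ge1/(6u)$ for $u\ge1$,
$$
H_i\ge\frac{\beta\psi_*}{6XP}\,e^{\beta P(X/\bar m-C)} .
$$
The two bounds on $H_i$ give $e^{\beta P(X/\bar m-C)}\le X$. As $\beta P\ge1$, this forces $X\le C$. With reflection, we conclude that
$$
|\varphi_i|\le CP\quad\text{on } I,\qquad i=1,\dots,N. \tag{28}
$$

**Step 4: Closing the argument.** We have $\Lambda\le CcV^2$, $\|\dot v_0\|_\infty\le cV^2$ and $\beta^{-2}\le C\Gamma^4V^2$. So (28) gives
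$$
|\varphi_i|\le C(c+\Gamma^4)V^2\le\frac{c^2V^2}{32}=\frac Q2 ,
$$
provided that $k_2\ge k^*\Gamma^2$ with $k^*$ large enough. For such $k^*$ we also have $|\varphi_i(0)|\le\psi^*/\delta<Q$.

Thus (14) holds initially, and on any interval $[0,t^*]$ where it holds, it holds with $Q/2$. By continuity it holds for all $t\ge0$. Assertion (iv) is now (17). Assertion (iii) follows from $|b(s_i)|\le\psi^*$ and $\psi-|w_i|=\psi/(1+|\varphi_i|)$. Assertion (ii) follows from (2) and (5). ∎

**Remark 3.6.** In case (A), the threshold for $k_2$ does not depend on the bounds for the leader, whereas it does in [1]. For all leaders with $\|\dot v_0\|_\infty\le A$, one controller achieves (3) with
$$
C_2=1+2\gamma,\qquad C_1=C_2\max\{2M/\lambda,\sqrt{A/c}\}.
$$
Estimate (7) also holds, now with an $\varepsilon_2$ that is independent of $N$.

If in addition $\psi$ is nondecreasing and $D=0$, the theorem applies for every $\gamma\in(0,1]$ with the same $k^*$ and the same controller. Hence $\|v_i\|_\infty\le V$. In particular, no follower exceeds the leader's top speed whenever that speed is the largest term in $V$.

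**Remark 3.7.** We have not computed a numerical value for $k^*$. Estimate (8) is explicit and needs neither a large gain nor a relay. For the values $\lambda=0.5$ and $k_2=3600$ from [1], and for $\psi\equiv1$, its last term is $\sqrt i/30$.

## IV. Two extreme scenarios

The following scenarios show that (1) cannot simply be deleted from [1, Thm. 3.4].

**Scenario 1: Small disturbances on all vehicles.** This obstruction applies to every continuous static feedback that has a continuous branch of steady motions reaching all large speeds.

**Proposition 4.1.** Let $O\subseteq\mathbb R^3$ be open, let $K:O\to\mathbb R$ and $F:\mathbb R\to\mathbb R$ be continuous, and consider
$$
m_i\dot v_i=K(s_i,v_i,v_{i-1})-F(v_i)+d_i,\qquad 0<m_i\le\bar m .
$$
Suppose that a continuous function $s^e$ satisfies $(s^e(v),v,v)\in O$ and $K(s^e(v),v,v)=F(v)$ for all $v\ge v^\circ$. Let $\bar d>0$ and $v^\sharp>v^\circ$. Then for all large $N$ there are compactly supported disturbances with $|d_i|\le\bar d$ and a solution with
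$$
v_0\equiv v^\circ,\qquad v_i(0)=v^\circ,\qquad s_i(0)=s^e(v^\circ)
$$
in which some vehicle reaches the velocity $v^\sharp$.

The same conclusion holds for (2), (5) with $f_i=0$, arbitrary $k_1,k_2,\lambda,\theta$, any constant $k_0\in[0,\bar d)$, and any $\psi\in\Psi$ satisfying (6). Here $s_i(0)=0$ and $v^\circ=M/(2\lambda)$.

*Proof.* The set
$$
U=\{(s,v):(s,v,v)\in O,\ |K(s,v,v)-F(v)|<\bar d\}
$$
is open and contains the curve $(s^e(v),v)$. For a smooth function $X(z,t)$, write $\mathcal DX=(-\partial_zX,\partial_tX)$. Call $\pi\in U$ *attainable* if there is a smooth $X$ such that:

- $X=-s^e(v^\circ)z+v^\circ t$ outside a compact subset of $(0,1)^2$;
- $\mathcal DX\in U$ everywhere;
- $\mathcal DX=\pi$ on some open disc in $(0,1)^2$.

The point $(s^e(v^\circ),v^\circ)$ is attainable. Fix a smooth cutoff $\Xi$ that has compact support in the open unit disc and equals one near the origin. Let $\pi=(s,v)$ be attained on a disc with centre $(z_1,t_1)$ and radius $h$, and let $\pi'=(s',v')$. Add to $X$ the function
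$$
\Xi\Big(\frac{z-z_1}h,\frac{t-t_1}h\Big)\big(-(s'-s)(z-z_1)+(v'-v)(t-t_1)\big).
$$
This changes $\mathcal DX$ only in the disc, and by at most $C_\Xi|\pi'-\pi|$, where $C_\Xi$ does not depend on $h$. Hence $\pi'$ is attainable whenever $C_\Xi|\pi'-\pi|<\operatorname{dist}(\pi,\mathbb R^2\setminus U)$. Finitely many such steps along the curve show that $(s^e(v^\sharp),v^\sharp)$ is attainable.

With the corresponding $X$, set
$$
x_i(t)=NX(i/N,t/N)-i\,(d_{\min}+d_{\max})/2 .
$$
Uniformly in $i$ and $t$, we have $(s_i,v_i)=\mathcal DX(i/N,t/N)+O(1/N)$, $r_i=O(1/N)$ and $\dot v_i=O(1/N)$. The range of $\mathcal DX$ is a compact subset of $U$. So for large $N$ the functions
$$
d_i:=m_i\dot v_i-K(s_i,v_i,v_{i-1})+F(v_i)
$$
are well defined, satisfy $|d_i|<\bar d$, and vanish for $t\ge N$. For large $N$, some line $z=i/N$ also meets the last disc, where $v_i=v^\sharp$. This proves the first assertion.

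For the second, boundedness of $\psi$ and (6) give $\int_0^t|\dot\psi|=O(\log t)$. Hence there are arbitrarily long intervals on which $\psi$ varies arbitrarily little. Along a subsequence of them, $\psi$ approaches a constant $\psi_\infty>0$ uniformly.

Apply the first assertion with the bound $\bar d-k_0$ to the controller with funnel $\psi_\infty$ and no relay. Its steady gaps are given by (9). The motion $s_i=0$, $v_i=M/(2\lambda)$ solves the undisturbed closed loop for every funnel. We may therefore postpone the manoeuvre to an interval of length $N$ on which $|\psi-\psi_\infty|$ is as small as we wish. The disturbances it requires then stay below $\bar d-k_0$. Subtracting the relay force from them completes the proof. ∎

Thus, for $f_i=0$ and under Assumptions 3.1–3.3, the relay amplitude $\bar d$ of case (B) is the smallest one that guarantees uniform velocity bounds.

**Scenario 2: A funnel that contracts many gaps at once.** Neither part of Assumption 3.3 can be omitted.

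**Proposition 4.2.**

(a) Let $\psi\to\psi_\infty$, and let $s_i(0)=s^0$ for all $i$, with $b(s^0)>\psi_\infty$. There is $h>0$, independent of $N$, such that every motion with $|w_i|<\psi$ satisfies
$$
\|v_N\|_\infty\ge hN-\|v_0\|_\infty ,
$$
whatever the masses and the controller.

(b) Let $k_0=0$ and $f_i=d_i=0$. Fix any gains, any sequence of masses as in Assumption 3.1, and any $\ell>0$. There are $\psi\in\Psi$ with $|\dot\psi|\le\ell$, a leader, and initial data with $s_i(0)=0$ such that Assumption 3.2 holds and $\sup_{i\in\mathbb N}\|v_i\|_\infty=\infty$.

The data in (a) are compatible with Assumption 3.2 when $b(s^0)<\psi(0)$: take all initial velocities equal to $M/(2\lambda)$.

*Proof.* (a) By (4), $s_i\le\bar s$, where $\dot{\bar s}=\psi-b(\bar s)$ and $\bar s(0)=s^0$. Since $\bar s\to b^{-1}(\psi_\infty)<s^0$, there is $t_1$ with $\bar s(t_1)<s^0$. Summing over the gaps gives
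$$
x_N(t_1)-x_N(0)\ge x_0(t_1)-x_0(0)+N\big(s^0-\bar s(t_1)\big).
$$
Divide by $t_1$.

(b) Start all vehicles at velocity $M/(2\lambda)$. Let the leader accelerate smoothly to a constant velocity $v_\infty$. Choose $v_\infty$ so large that the solution of (9) for $\psi_\infty=2$ has $b(s)>3/2$.

The funnel equals $2$ except during a sequence of identical dips. In a dip, it descends to $1$ with slope $-\ell$, stays there for a time $t_2$, and returns with slope $\ell$. Here $t_2$ is the time that the solution of $\dot{\bar s}=1-b(\bar s)$ needs to pass from $b^{-1}(2)$ to $b^{-1}(5/4)$.

Begin the $n$-th dip only when $b(s_i)\ge3/2$ for all $i\le n$. By Proposition 3.5(c), this happens if $\psi$ is held at $2$ long enough. Solutions are unique here and no vehicle affects those ahead of it, so the construction is consistent for all $N$.

Since $b(s_i)\le2$ at all times, (4) gives $b(s_i)\le5/4$ at the end of the flat part of the dip. Each of the first $n$ gaps has then contracted by at least $b^{-1}(3/2)-b^{-1}(5/4)$ within the time $1/\ell+t_2$. As in (a), $\|v_n\|_\infty$ grows at least linearly in $n$. ∎

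## V. Conclusion

For a compatible funnel and a large spacing gain, funnel control keeps a heterogeneous platoon of any length inside a prescribed corridor, with uniformly bounded velocities and inputs. The masses need only lie between two positive constants, and no communication is required. The controller of [1] suffices for constant slopes and drag coefficients and disturbances that settle at rate $1/t$. It fails for general bounded disturbances, and a relay term restores the bounds.

We do not know whether the rate $1/t$ in (6) or in case (A) is optimal. The exact growth of the velocities without the relay is also open: for a constant funnel and compatible initial gaps, it is unbounded by Proposition 4.1 and at most of order $\sqrt N$ by (8). Actuator limits and sampled implementations of the relay remain to be studied.
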